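# De-anonymization of Heterogeneous Random Graphs with Short Memories

Claude

*Autonomous unpublished manuscript*

**Abstract** Two social networks with overlapping users can be linked through their graph structure alone. Bringmann, Friedrich and Krohmer proved this for two random subsamples of a power-law Chung–Lu graph: from $n^\varepsilon$ high-degree seed nodes, an asymptotically optimal fraction of the common vertices can be identified without errors in quasilinear time. We give a short, self-contained proof of their theorem. Every vertex remembers only its last few identified neighbors, and two vertices are matched when their memories share a constant number of entries. One observation, that an unmatched vertex has no influence on the process, shows both that no errors occur and that most vertices are matched. The proof also saves a logarithmic factor in the runtime and shows that the seeds are unnecessary in this model.

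**Keywords** Social networks · Graph matching · Chung–Lu graphs · Network privacy

## 1 Introduction

Suppose that two online services each record part of the same web of acquaintances, and that one of them releases its graph with all names erased. The other service can try to restore the names by aligning the released graph with its own. For this to be a real threat, the alignment must be reliable, cover most users, and take little more time than reading the data. Bringmann, Friedrich and Krohmer [3] showed that all three are possible in a standard model of scale-free networks. This paper gives a simpler proof of their result.

### 1.1 Model

The hidden network is an $n$-vertex Chung–Lu graph $G$ [6] with power-law exponent $2<\beta<3$ and average degree $\Theta(\delta)$. For $i\in\{1,2\}$, the observed graph $G_i$ keeps each vertex with probability $\sigma_i$ and each edge between kept vertices with probability $\rho_i$. Its vertices are then relabeled at random. The *identifiable* vertices are those kept twice, and the goal is to pair up their two copies. The model and its parameter range, given in Sect. 2, are those of [3].

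### 1.2 Theoretical Results

We prove the following. As in [3], hidden constants may depend on $\beta$.

**Theorem 1** *There is an algorithm that, given $G_1$ and $G_2$, with high probability reports no wrong pair and identifies a fraction $1-\exp(-\Omega(\rho_1\rho_2\sigma_1\sigma_2\delta))$ of the identifiable vertices. Its expected runtime is $\mathcal O\big(\delta n/\min\{\rho_1,\rho_2\}^{\mathcal O(1)}\big)$.*

The main theorem of [3] (Theorem 1 there) has the same guarantee on the output. It assumes that the $n^\varepsilon$ identifiable vertices of largest degree are given as seeds, and it allows expected runtime $\mathcal O\big(\delta n\log(n)/\min\{\rho_1,\rho_2\}^{\mathcal O(1/\varepsilon)}\big)$. It therefore follows from Theorem 1 by ignoring the seeds.

The proof in [3] estimates all weights and edge probabilities and feeds them into a likelihood-type test. It handles the resulting dependencies with an adaptive adversary, analyzes the test separately for large and small weights, and then repeats the analysis for a faster algorithm based on locality-sensitive hashing. We need none of these parts. We analyze one counting test, and a single lemma covers its progress at all weights. The only outside tools in the analysis are the inequalities of Chernoff and Chebyshev.

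### 1.3 Seeds

In this model the largest weights are far enough apart that the corresponding vertices can be recognized from their degrees (Lemma 2). This is why no seeds are needed. The rest of the proof does not use these gaps. If the $n^\varepsilon$ identifiable vertices of highest weight are supplied for some $\varepsilon<1$, one can skip Lemma 2 and use them as hubs. The constants then depend on $\varepsilon$.

### 1.4 Algorithm Description

We first identify a small set of high-degree *hubs*. Half of them serve only as *probes*. A vertex with few neighbors among the probes is called *light*, and all its edge probabilities are small.

The other half start a percolation process, in which identified vertices announce themselves to their neighbors along edges with a light endpoint. Each vertex remembers only the last $\ell=\mathcal O(1/(\rho_1\rho_2))$ announcements. Two vertices are matched when their memories share $k=\mathcal O(1)$ entries. Since memories are short, such pairs can be found by listing all $k$-subsets.

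### 1.5 Related Work

Counting common identified neighbors is the basis of percolation graph matching, due to Yartseva and Grossglauser [12], and of the algorithm of Korula and Lattanzi [9]. Our algorithm is a forgetful version of percolation graph matching. Its short windows resemble Broder's shingles [4].

Apart from [3], the closest works are those of Chiasserini, Garetto and Leonardi [5] and of Yu, Xu and Lin [13]. They match a constant fraction of a power-law Chung–Lu graph from $n^\varepsilon$ chosen seeds and from polylogarithmically many random seeds, respectively. Both assume equal vertex sets and maximum weight $\mathcal O(\sqrt n)$, and both use different matching rules in different degree ranges. We know of no earlier proof of the theorem of [3] besides the original one.

We take from [3, 5] the plan of following the process through layers of decreasing weight and returning to the heavy vertices at the end. See also [1] for bootstrap percolation on these graphs. Recognizing top vertices by their degrees goes back to Babai, Erdős and Selkow [2] and was used for correlated Erdős–Rényi graphs by Dai et al. [7]. Leaving vertices out of a process to regain independence is a standard device. Seedless matching of Chung–Lu graphs has been studied from the information-theoretic side by Rácz and Sridhar [10] and by Vassaux [11].

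### 1.6 Organization

Section 2 fixes the model and notation. Section 3 finds the hubs and the light vertices. Section 4 presents and analyzes the matching phase. Section 5 bounds the runtime and completes the proof.

## 2 Preliminaries

An event holds *with high probability* (w.h.p.) if it fails with probability $n^{-\Omega(1)}$. We always assume that $n$ is sufficiently large.

### 2.1 Graph Model

Let $\alpha:=1/(\beta-1)\in(1/2,1)$. Vertex $v\in V=[n]$ has weight $w_v:=\delta(n/v)^\alpha$, and $W:=\sum_v w_v$. The graph $G=(V,E)$ contains each pair $\{u,v\}$ independently with probability $p_{u,v}:=\min\{w_uw_v/W,1\}$. Comparing sums with integrals gives, for every $A\subseteq V$,

$$\sum_{u\in A}w_u\le\frac{\delta n}{1-\alpha}\Big(\frac{|A|}{n}\Big)^{1-\alpha},\qquad \delta n\le W\le\frac{\delta n}{1-\alpha}.\tag{1}$$

### 2.2 De-anonymization

The graphs $G_i=(V_i,E_i)$ are sampled from $G$ as in Sect. 1.1, with all choices independent. We write $V_\cap:=V_1\cap V_2$ and $m:=|E_1|+|E_2|$, and $\deg_i$ for the degree in $G_i$. The algorithm receives adjacency lists with random *labels*, while the analysis uses the true names in $[n]$. As in [3], the algorithm knows $n,\beta,\rho_1,\rho_2$.

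Put $\rho:=\rho_1\rho_2$, $\sigma:=\sigma_1\sigma_2$ and $\lambda:=\rho\sigma\delta$. The assumptions of [3] are that $\delta\le n^{o(1)}$, $\rho_i\ge n^{-o(1)}$, $\sigma_i=\Theta(1)$, and that $\lambda$ exceeds a sufficiently large constant depending only on $\beta$.

We use three constants that depend only on $\beta$,

$$\gamma:=\frac{1-\alpha}{8},\qquad \eta:=\frac{\gamma(1-\alpha)}{3},\qquad k:=\lceil 4/\eta\rceil,$$

and three parameters

$$h:=\lceil n^\gamma\rceil,\qquad \ell:=\lceil 2k/\rho\rceil,\qquad \theta:=\exp\Big(-\frac{\gamma\lambda}{36k}\Big).$$

Note that $\ell\le 3k/\rho=n^{o(1)}$. Since $\lambda$ is large, we have $\theta\le1/6$. We will identify all but a $\theta$-fraction of $V_\cap$.

### 2.3 Chernoff Bound

**Lemma 1** (see [8, Theorems 2.1 and 2.8]) *Let $X$ be a sum of independent $\{0,1\}$-valued random variables, with $\mathbb E[X]=\mu$. For $s>0$,*

$$\Pr[X\le\mu-s]\le e^{-s^2/(2\mu)},\qquad \Pr[X\ge\mu+s]\le e^{-s^2/(2\mu+s)}.$$

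*In particular, $\Pr[X\le\mu/2]\le e^{-\mu/8}$.*

For real $t\in[h,n]$, the interval $(t/2,t]$ contains $(1+o(1))\sigma t/2$ identifiable vertices in expectation. These intervals define only $\mathcal O(n)$ different vertex sets. By Lemma 1 and a union bound, w.h.p.

$$|V_\cap\cap(t/2,t]|\ge\sigma t/4\qquad\text{for all }t\in[h,n].\tag{2}$$

## 3 Finding Hubs and Bounding Edge Probabilities

The set $H$ of *hubs* consists of the $2h$ identifiable vertices of highest weight. If (2) holds, then every hub $u$ satisfies $u\le 8h/\sigma$.

**Lemma 2** *In time $\mathcal O(n+m)$ we can compute a matching that w.h.p. consists exactly of the hubs, each paired with itself.*

*Proof* Let $d_v:=\sum_{u\ne v}p_{u,v}\le w_v$ and $D:=\mathbb E|E|\le W/2$. Since $p_{u,v}\ge\delta^2/W$, we have $D=\Theta(\delta n)$. We compare the observable normalized degrees $x_i$ with their ideal values $x$, defined by

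$$x_i(v):=\deg_i(v)\,|V_i|/|E_i|,\qquad x(v):=d_v\,n/D.$$

First, w.h.p. we have for both $i$ and all $v\in V_i$

$$\deg_i(v)=\rho_i\sigma_id_v\pm n^{\alpha-4\gamma},\qquad |V_i|=\sigma_in\pm n^{1-4\gamma},\qquad |E_i|=\rho_i\sigma_i^2D\pm n^{1-4\gamma}.$$

The first two estimates follow from Lemma 1, since $d_v\le n^{\alpha+o(1)}$ and $8\gamma<\alpha$. For the third, note that disjoint pairs belong to $E_i$ independently. Hence $\operatorname{Var}|E_i|\le D+\sum_v d_v^2\le n^{2\alpha+o(1)}$, and Chebyshev's inequality bounds the failure probability by $n^{\alpha-1+o(1)}$. Together the estimates give

$$|x_i(v)-x(v)|\le n^{\alpha-4\gamma+o(1)}.\tag{3}$$

Next, let $v<v'$ with $v\le 8h/\sigma$. All terms of $d_v-d_{v'}=\sum_{u\ne v,v'}(p_{u,v}-p_{u,v'})$ are nonnegative. For $u>n/2$ we have $w_uw_1<W$, so each such term is at least $\delta(w_v-w_{v+1})/W$. As $w_v-w_{v+1}\ge\alpha\delta n^\alpha/(v+1)^2$, we obtain

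$$x(v)-x(v')\ge n^{\alpha-2\gamma-o(1)}.\tag{4}$$

Now scan $V_1$ by decreasing degree. Pair $v_1$ with a vertex $v_2\in V_2$ satisfying $|x_1(v_1)-x_2(v_2)|\le n^{\alpha-3\gamma}$ if there is one, and stop after $2h$ pairs. By (3) and (4), the scan begins with the vertices of $V_1\cap[1,8h/\sigma]$ in their true order. It pairs the identifiable ones with themselves and skips the others. By (2), it thus finds exactly the hubs.

Counting sort and a merge of the two sorted lists give the time bound. If some $E_i$ is empty, or the result is not a matching of size $2h$, we return the empty matching. □

Split $H$ into two sets of size $h$ according to the labels in $G_1$: the *probes* $P$ and the *starters* $S$. A vertex $v\in V_i\setminus H$ is *light in $G_i$* if it has at most $n^\eta$ neighbors in $P$ in the graph $G_i$.

The starters will be used to identify vertices near the index $T$ defined by

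$$(n/T)^\alpha=(n/h)^{1-\alpha}.$$

We have $T\le n$ and $T/h=(n/h)^{2-1/\alpha}=n^{\Omega(1)}$. So under (2), no vertex $v>T/4$ is a hub.

**Lemma 3** *W.h.p. the following hold for both $i$ and all $v\in V_i\setminus H$.*

1. *If $v$ is light in $G_i$, then $p_{u,v}\le n^{-\eta}$ for all $u\ne v$.*
2. *If $v>T/4$, then $v$ is light in $G_i$.*

*Proof* Fix $V_1,V_2$ satisfying (2), and fix the labels. This determines $P$ and reveals no edges. The number of $G_i$-neighbors of $v$ in $P$ is a sum of independent indicators with mean $\mu=\rho_i\sum_{u\in P}p_{u,v}$.

Suppose that some edge probability at $v$ exceeds $n^{-\eta}$, so that $w_1w_v/W>n^{-\eta}$. Every probe has weight at least $(\sigma/(8h))^\alpha w_1$. Since $h^{1-\alpha}\ge n^{3\eta}$, we get

$$\mu\ge\rho_i\,h\,(\sigma/(8h))^\alpha\, n^{-\eta}\ge n^{2\eta-o(1)}.$$

If instead $v>T/4$, then $w_v\le4\delta(n/h)^{1-\alpha}$, and (1) gives $\mu\le4\delta/(1-\alpha)=n^{o(1)}$.

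In either case, by Lemma 1, the count falls on the wrong side of $n^\eta$ with probability $\exp(-n^{\Omega(1)})$. A union bound finishes the proof. □

## 4 Matching Phase

In this section we assume that the true hubs are handed to the algorithm. We condition on $V_1$, $V_2$, the labels, and all pairs containing a probe, and we assume that (2) and the conclusions of Lemma 3 hold. This fixes which vertices are light. All other pairs remain independent and have their original distribution.

### 4.1 The Algorithm

Every vertex $v$ of $G_i$ has a *memory* $M_i(v)$, which is a list of at most $\ell$ identified vertices. The two copies of an identified vertex count as the same entry. Sets are traversed in the order of the labels.

**Algorithm 1** De-anonymization with short memories

```
Input: graphs G1, G2, with the hubs H = P ∪ S identified
mark the light vertices and let all memories be empty
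Q := first-in-first-out queue containing S
while Q is not empty do
    remove the first vertex u from Q
    for i = 1, 2 do
        R_i := set of unidentified neighbors of u in G_i
        if u ∈ S then keep in R_i only the vertices light in G_i
        for all v ∈ R_i do
            append u to M_i(v) and keep only the last ℓ entries
    for all v1 ∈ R_1 do
        if some unidentified v2 ∈ R_2 has |M_1(v1) ∩ M_2(v2)| ≥ k then
            identify v1 with v2
            if v1 is light in G1 then append it to Q
```

An iteration of the while loop is a *step*, and $u$ is its *source*. A pair $(v_1,v_2)\in R_1\times R_2$ *passes* in this step if the updated memories share at least $k$ entries.

Probes are never sources. Moreover, $u$ can enter $M_i(v)$ only if $u$ is light in $G_1$ or $v$ is light in $G_i$. So, as long as no error has occurred, Lemma 3 gives

$$u\in M_i(v)\quad\Longrightarrow\quad \{u,v\}\in E\ \text{ and }\ p_{u,v}\le n^{-\eta}.\tag{5}$$

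### 4.2 Error Analysis

For $F\subseteq V\setminus H$, define the *$F$-run* as the variant of Algorithm 1 that identifies exactly those passing pairs with $v_1=v_2\notin F$. We call the $\emptyset$-run the *clean run*. These runs are used only in the analysis. They have two properties.

**(A)** The sources and identifications of the $F$-run, and the memories of all vertices outside $F$, are determined by the pairs disjoint from $F$. This is because no vertex of $F$ becomes a source, and the decision to identify a vertex depends only on its own edges to the sources so far. After we reveal the pairs disjoint from $F$, the pairs between $F$ and the sources are therefore still independent and have their original distribution.

**(B)** The clean run and the $F$-run have the same sources, sets $R_i$ and memories up to and including the first step in which the clean run identifies a vertex of $F$. If there is no such step, the two runs coincide. This is immediate by induction on the steps.

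Taking $F$ to be a single vertex rules out errors.

**Lemma 4** *W.h.p. Algorithm 1 coincides with the clean run. In particular, it makes no wrong identification.*

*Proof* The two executions coincide unless some pair $v_1\ne v_2$ passes in the clean run. Fix distinct $v_1\in V_1\setminus H$ and $v_2\in V_2\setminus H$. Let $F=\{v_2\}$ and reveal all pairs disjoint from $F$. By (A), this determines the at most $n$ nonempty states that $M_1(v_1)$ takes in the $F$-run.

Call a $k$-set *dangerous* if it is contained in one of these states and all its elements $u$ satisfy $p_{u,v_2}\le n^{-\eta}$. There are at most $n\ell^k$ dangerous sets.

Suppose that $(v_1,v_2)$ passes in some step of the clean run. Then $v_2$ was unidentified at the start of that step, so by (B) the memories are those of the $F$-run. By (5), $v_2$ is adjacent in $G$ to all elements of a dangerous set. By (A), this has probability at most

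$$n\ell^k\cdot n^{-\eta k}\le n^{-3+o(1)}.$$

A union bound over the at most $n^2$ pairs $(v_1,v_2)$ proves the claim. □

### 4.3 Quality Analysis

We now follow the clean run through a sequence of layers. Let $r=\mathcal O(\log n)$ be such that the numbers $t_j:=n/2^{r-j}$ satisfy $T/2<t_1\le T$. Define

$$L_0:=S,\qquad L_j:=V_\cap\cap(t_j/2,t_j]\quad(1\le j\le r),\qquad L_{r+1}:=V_\cap.$$

By (2), every layer has at least $h$ vertices. By Lemma 3, the vertices of $L_1,\dots,L_r$ are light in both graphs. We claim that for $0\le j\le r$,

$$p_{u,v}\ge\gamma\sigma\delta/|L_j|\qquad\text{for all distinct }u\in L_j,\ v\in L_{j+1}.\tag{6}$$

For $j=0$ we have $u\le8h/\sigma$ and $v\le T$, so

$$w_uw_v\ge\frac{\sigma\delta}{8}\Big(\frac nh\Big)^\alpha\cdot\delta\Big(\frac nh\Big)^{1-\alpha}=\frac{\sigma\delta^2n}{8|L_0|}.$$

For $j\ge1$ we have $u\le t_j$ and $v\le2t_j$. Using $2\alpha>1$ and (2),

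$$w_uw_v\ge\frac{\delta^2}{2}\Big(\frac n{t_j}\Big)^{2\alpha}\ge\frac{\delta^2n}{2t_j}\ge\frac{\sigma\delta^2n}{8|L_j|}.$$

Dividing by $W\le\delta n/(1-\alpha)$ proves (6), as its right-hand side is less than $1$.

The next lemma applies (A) and (B) to a set $F$ of vertices that the clean run might miss.

**Lemma 5** *Let $0\le j\le r$. The probability that the clean run identifies at least half of $L_j$ but misses more than $\theta|L_{j+1}|$ vertices of $L_{j+1}$ is at most $e/h$.*

*Proof* Let $N:=|L_{j+1}|$ and $f:=\lfloor\theta N\rfloor+1$. Fix a set $F\subseteq L_{j+1}\setminus H$ of size $f$. Let $\mathcal E_F$ be the event that the clean run identifies at least half of $L_j$ and no vertex of $F$. We first show that

$$\Pr[\mathcal E_F]\le\theta^{2f}.\tag{7}$$

Reveal all pairs disjoint from $F$. On $\mathcal E_F$ the clean run equals the $F$-run, by (B). So we may assume that the $F$-run identifies at least half of $L_j$.

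Let $U:=S$ if $j=0$. Otherwise let $U$ be the set of sources of the $F$-run outside $S$. In both cases the vertices of $U$ are the sources of consecutive steps. Since the vertices of $L_1,\dots,L_r$ are light in both graphs, we also have:

- $U$ contains at least half of $L_j$.
- For $u\in U$ and $v\in F$, the source $u$ is appended to $M_i(v)$ if and only if $\{u,v\}\in E_i$.

Fix $v\in F$, and let $Z$ be the number of its neighbors in $U$ in the hidden graph $G$. List these neighbors in the order in which they are sources, and cut the list into $\lfloor Z/\ell\rfloor$ blocks of $\ell$ consecutive vertices, ignoring the remainder. Call a block *good* if at least $k$ of its vertices are adjacent to $v$ in both $G_1$ and $G_2$.

A memory is long enough to hold a whole block. Hence, if $v$ has a good block, then $(v,v)$ passes in the step in which the last of these common neighbors is the source. The clean run identifies every such pair. So on $\mathcal E_F$, no vertex of $F$ has a good block.

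By (A) and (6), $Z$ is a sum of independent indicators with mean at least $\gamma\sigma\delta/2$. By Lemma 1, we have $Z\ge\gamma\sigma\delta/4$ except with probability $e^{-\gamma\sigma\delta/16}\le\theta^3$. In that case, since $\ell\le3k/\rho$, there are at least $\gamma\lambda/(12k)-1$ blocks.

Given the list, each of its edges survives in both graphs independently with probability $\rho$. Since $\rho\ell\ge2k$, each block independently fails to be good with probability at most $e^{-k/4}\le1/e$. Thus $v$ has no good block with probability at most

$$\theta^3+e^{1-\gamma\lambda/(12k)}=(1+e)\,\theta^3\le\theta^2.$$

For different $v\in F$ these events depend on disjoint sets of pairs, so they are independent. This proves (7).

Hubs are never missed, so the event in the lemma implies $\mathcal E_F$ for some $F$. Using $\theta<f/N$ and $e\theta\le1/2$, its probability is at most

$$\binom Nf\theta^{2f}\le\Big(\frac{eN\theta^2}{f}\Big)^f\le(e\theta)^f\le\frac{ef}{N}\,2^{1-f}\le\frac eN\le\frac eh.\qquad\square$$

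**Corollary 1** *W.h.p. the clean run identifies at least $(1-\theta)|V_\cap|$ vertices.*

*Proof* With probability $1-\mathcal O(\log(n)/h)$, none of the $r+1$ events of Lemma 5 occurs. All of $L_0$ is identified from the start, and $1-\theta\ge1/2$. By induction, at least a $(1-\theta)$-fraction of every layer is identified. The last layer is $V_\cap$. □

## 5 Runtime

It remains to find the passing pairs without trying all of $R_1\times R_2$.

**Lemma 6** *On every input, Algorithm 1 can be implemented in expected time $\mathcal O(n+\ell^k m)$.*

*Proof* Marking the light vertices takes time $\mathcal O(n+m)$. Call the $k$-subsets of $M_i(v)$ the *keys* of $v$. A vertex has at most $\ell^k$ keys, and a pair passes exactly if its two vertices share a key.

In each step, store the keys of all $v_2\in R_2$ in a hash table, each with a doubly linked list of its owners. Then look up the keys of every $v_1\in R_1$. When a vertex $v_2$ is identified, remove it from its lists.

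A step with source $u$ thus takes expected time $\mathcal O\big(1+\ell^k(\deg_1(u)+\deg_2(u))\big)$. Every vertex of either graph is a source at most once, whether or not errors occur. Summing over the steps gives the bound. □

*Proof of Theorem 1* Run the procedure of Lemma 2, and then run Algorithm 1 on its output.

By (2), Lemmas 3 and 4, and Corollary 1, Algorithm 1 started from the true hubs w.h.p. makes no error and identifies a fraction at least

$$1-\theta=1-\exp(-\Omega(\rho_1\rho_2\sigma_1\sigma_2\delta))$$

of the identifiable vertices. By Lemma 2, the computed hubs are w.h.p. the true ones. A union bound combines these two statements, so we never condition on the degrees examined in Lemma 2.

Finally, $\mathbb E[m]\le W=\mathcal O(\delta n)$ and $\ell^k=\mathcal O(\rho^{-k})$. By Lemmas 2 and 6, the expected runtime is $\mathcal O\big(\delta n/\min\{\rho_1,\rho_2\}^{2k}\big)$, where $k$ depends only on $\beta$. □

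## 6 Conclusion

We have proved the de-anonymization theorem of Bringmann, Friedrich and Krohmer in its full parameter range, without seeds and with a runtime that is linear for constant $\rho_1,\rho_2$. Short memories make the algorithm fast. Reserving the probes bounds the edge probabilities without revealing any edge used later. Leaving out one vertex then excludes errors, and leaving out a set of vertices shows progress.

We have not optimized the constants, and our value of $k$ is far too large for practical use. It would be interesting to know how short memories with a small threshold perform on real networks.
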